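\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title[Upper and lower classes]{Upper and lower classes for the deviation of kernel copula estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba, Seck and Lo bounded by $3$ the constant in the uniform in bandwidth law of the iterated logarithm for the \textit{local linear}, \textit{mirror-reflection} and \textit{transformation} estimators of a copula. We replace this bound by necessary and sufficient integral tests. Let $\Delta_n$ be the maximal deviation of the estimator from its expectation, and let $\psi_n\uparrow\infty$. Then $\sqrt n\,\Delta_n\le\psi_n$ holds eventually, almost surely, for every copula if and only if $\sum n^{-1}\psi_n^4e^{-2\psi_n^2}<\infty$. No smoothness is assumed. We also find the exact test for each smooth copula. Under a nondegeneracy condition this test is explicit, and it shows that smoothing starts to matter at bandwidths of order $1/\log\log n$.
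\end{abstract}

\maketitle

\section{Introduction}
Let $(X_i,Y_i)$, $i\ge1$, be independent random vectors with distribution function $H$ and continuous margins $F$ and $G$. By Sklar's theorem \cite{skl}, $H(x,y)=C(F(x),G(y))$ for a unique copula $C$, which is the distribution function of $(U_i,V_i)=(F(X_i),G(Y_i))$.

Nonparametric estimation of $C$ goes back to the empirical copula of Deheuvels \cite{deh}. We study three of its kernel versions: the local linear estimator of Chen and Huang \cite{ch}, the mirror-reflection estimator of Gijbels and Mielniczuk \cite{gm}, and the transformation estimator of Omelka \textit{et al.} \cite{ogv}, which builds on Fermanian \textit{et al.} \cite{frw}.

Let $k$ be a bounded symmetric probability density vanishing outside $[-1,1]$, with distribution function $K$. Given pseudo-observations $\hat U_i,\hat V_i\in[0,1]$, all three estimators have the form
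\begin{equation}\label{est}
\hat C_{n,h}(u,v)=\frac1n\sum_{i=1}^n g_{u,h}(\hat U_i)\,g_{v,h}(\hat V_i),\qquad 0<u,v<1,\quad 0<h\le\tfrac12 .
\end{equation}
For the transformation estimator (T),
$$g_{u,h}(s)=K\Big(\frac{\phi^{-1}(u)-\phi^{-1}(s)}h\Big),$$
where $\phi$ is a Lipschitz distribution function, strictly increasing on $\{0<\phi<1\}$. For the local linear estimator (LL),
$$g_{u,h}(s)=\int_{(u-1)/h}^{(u-s)/h}\frac{m_2-m_1t}{m_0m_2-m_1^2}\,k(t)\,dt,\qquad m_j=\int_{(u-1)/h}^{u/h}t^jk(t)\,dt .$$
For the mirror-reflection estimator (MR),
$$g_{u,h}(s)=\sum_{s'\in\{s,\,-s,\,2-s\}}\Big[K\Big(\frac{u-s'}h\Big)-K\Big(\frac{-s'}h\Big)\Big].$$
In the last two cases $\phi$ will denote the identity. Given $0<a_n\le b_n\to0$, the maximal deviation is
$$\Delta_n=\sup_{a_n\le h\le b_n}\ \sup_{(u,v)\in(0,1)^2}\big|\hat C_{n,h}(u,v)-\E\hat C_{n,h}(u,v)\big| .$$

Put $R_n=(n/(2\log\log n))^{1/2}$. The main result of Ba, Seck and Lo \cite{bsl} states that
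\begin{equation}\label{old}
\limsup_{n\to\infty}R_n\Delta_n\le3\quad\text{a.s.}
\end{equation}
when $a_n=c_0\log n/n$ and $b_n\ge1/\log n$; see also \cite{bsl2,sbl}. For the unsmoothed empirical copula, a law of the iterated logarithm appears in \cite{deh}, and Bouzebda and Zari \cite{bz} give its exact constant when $C$ is twice continuously differentiable. These results concern the leading term only.

For ordinary empirical distribution functions much more is known. Chung \cite{chu} characterized the upper and lower classes of the Kolmogorov--Smirnov statistic. Adler and Brown \cite{ab}, sharpening Kiefer \cite{kie}, found the tail order $x^2e^{-2x^2}$ in two dimensions and derived upper and lower class results from it. Kuelbs \cite{kue} gave integral tests for Brownian motion in Banach spaces. To our knowledge no such test is known for a rank-based estimator of a copula, smoothed or not.

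We prove three such tests. The first one covers all copulas. There the empirical copula process need not be asymptotically linear or Gaussian (see \cite{bsv}), and centring at the expectation can shift it by an amount of order one. A law of the iterated logarithm ignores such a shift, but an integral test is sensitive to any shift larger than $(\log\log n)^{-1/2}$. The key point of our proof is that a shift can occur only where the variance falls short of $1/4$ by a comparable squared amount.

Section 2 contains the statements and Section 3 their proofs. Three technical estimates are proved in the Appendix.

\section{Main results}
Write $L_n=\log\log n$, and let $F_n,G_n$ be the marginal empirical distribution functions. We assume throughout:

\begin{itemize}
\item[(P)] The quantity $\eta_n=\max_{i\le n}\max\{|\hat U_i-F_n(X_i)|,\,|\hat V_i-G_n(Y_i)|\}$ satisfies $\eta_n+\E\eta_n=O((nL_n)^{-1/2})$ almost surely.
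\end{itemize}
This holds for the usual choice $\hat U_i=\frac n{n+1}F_n(X_i)$, $\hat V_i=\frac n{n+1}G_n(Y_i)$. Smoothed margins are discussed in the remarks below.

Let $(\psi_n)$ be nondecreasing with $\psi_n\to\infty$. We call it \emph{upper} if almost surely $\sqrt n\,\Delta_n\le\psi_n$ for all large $n$. We call it \emph{lower} if almost surely $\sqrt n\,\Delta_n>\psi_n$ for infinitely many $n$.

\begin{theorem}\label{t1}
Consider the series
\begin{equation}\label{s1}
\sum_n\frac{\psi_n^4}{n}\,e^{-2\psi_n^2}.
\end{equation}
\begin{itemize}
\item[(i)] Let $C$ be any copula. For (LL), assume that $k$ is positive and nonincreasing on $[0,1)$. If \eqref{s1} converges, then $(\psi_n)$ is upper.
\item[(ii)] There is a copula $C^*$ with a bounded density and the following property. If $C=C^*$, $a_n=O((\log n)^{-2})$ and \eqref{s1} diverges, then $(\psi_n)$ is lower.
\end{itemize}
\end{theorem}

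Next we turn to individual copulas. Write $w=(u,v)=(w_1,w_2)$ and $\dot C_j=\partial C/\partial w_j$. The first half of the following condition is that of Segers \cite{seg}. The second half holds whenever the derivatives are locally H\"older.

\begin{itemize}
\item[(S)] For $j=1,2$, $\dot C_j$ exists and is continuous on $\{w\in[0,1]^2:0<w_j<1\}$. On each compact subset of $(0,1)^2$ its modulus of continuity is $O(1/\log(1/\delta))$ as $\delta\to0$.
\end{itemize}
Let $B$ be the centred Gaussian process with covariance $C(w\wedge w')-C(w)C(w')$. With $\dot C_j=0$ where $w_j\in\{0,1\}$, put
$$Z(w)=B(w)-\dot C_1(w)B(u,1)-\dot C_2(w)B(1,v),$$
and let $\sigma^2(w)=\Var Z(w)$ and $\sigma=\max_w\sigma(w)$.

\begin{theorem}\label{t2}
Assume (S) and $a_n=O((\log n)^{-2})$. Then $(\psi_n)$ is upper or lower according as
\begin{equation}\label{s2}
\sum_n\frac{\psi_n^2}{n}\ \PP\Big(\sup_{w\in[0,1]^2}|Z(w)|>\psi_n\Big)
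\end{equation}
converges or diverges.
\end{theorem}

The last theorem makes the test explicit and allows much larger values of $a_n$. It requires:

\begin{itemize}
\item[(N)] The function $\sigma^2(\cdot)$ has a unique maximizer $w^0$, and $0<\dot C_j(w^0)<1$ for $j=1,2$. Near $w^0$, $\nabla C$ is Lipschitz and $\sigma^2-\sigma^2(w)\asymp|w-w^0|^2$. Near $\phi^{-1}(w^0_j)$, $j=1,2$, the derivative $\phi'$ is positive and Lipschitz.
\end{itemize}
Put
$$\theta_j=\dot C_j(w^0)\big(1-\dot C_j(w^0)\big),\qquad \kappa=\int K(1-K),\qquad
\gamma=\frac{\kappa}{\sigma^2}\sum_{j=1}^2\theta_j\,\phi'\big(\phi^{-1}(w_j^0)\big).$$

\begin{theorem}\label{t3}
Assume (S) and (N). Assume also that $a_n=O(L_n^{-1/2})$ and $\max_{n\le m\le2n}|a_m-a_n|=O(1/L_n)$. Then $(\psi_n)$ is upper or lower according as
\begin{equation}\label{s3}
\sum_n\frac{\psi_n^3}{n\,(1+a_n\psi_n^2)}\exp\Big(-\frac{(1+\gamma a_n)\,\psi_n^2}{2\sigma^2}\Big)
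\end{equation}
converges or diverges.
\end{theorem}

Taking $\psi_n^2$ proportional to $L_n+\lambda\log L_n$, with $\lambda\in\mathbb R$, gives the second-order terms.

\begin{corollary}\label{cor}
(i) Under the assumptions of Theorem \ref{t1}(i), almost surely,
$$\limsup_{n\to\infty}\frac{2n\Delta_n^2-\log\log n}{\log\log\log n}\le3 .$$
Equality holds for $C^*$ when $a_n=O((\log n)^{-2})$.

(ii) Under the assumptions of Theorem \ref{t3}, if $a_nL_n/\log L_n\to\tau\in[0,\infty)$, then almost surely
$$\limsup_{n\to\infty}\frac{n\Delta_n^2/(2\sigma^2)-\log\log n}{\log\log\log n}=\frac52-\gamma\tau .$$
\end{corollary}

\textbf{Remarks}.
\begin{itemize}
\item[1)] At first order, Theorem \ref{t1} replaces $3$ in \eqref{old} by the optimal constant $1/2$, and Theorem \ref{t2} gives $\limsup R_n\Delta_n=\sigma$. For a given copula that violates (S) we prove only the universal test, not an individual one.

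\item[2)] The proof of Theorem \ref{t1}(i) covers all $0<h\le b_n$, and all $0<h\le1/2$ for (T) and (MR). Thus it applies to any data-driven bandwidth in this range, the expectation being taken at fixed $h$. With the smoothing operator replaced by the identity, the proofs of Theorems \ref{t1} and \ref{t2} apply to the empirical copula itself.

\item[3)] When $a_n=O(1/L_n)$, the series \eqref{s3} may be replaced by $\sum n^{-1}\psi_n^3e^{-\psi_n^2/(2\sigma^2)}$. The independence copula satisfies (S) and (N) with $\sigma=1/4$, and with $\gamma=8\kappa$ for (LL) and (MR). On the bandwidth range of \cite{bsl} its test is therefore $\sum n^{-1}\psi_n^3e^{-8\psi_n^2}$.

\item[4)] For (LL), \cite{ch} and \cite{bsl} take $\hat U_i=\hat F_n(X_i)$, where $\hat F_n(x)=n^{-1}\sum_iK((x-X_i)/b_{n1})$, and likewise $\hat V_i=\hat G_n(Y_i)$. Suppose that $F$ and $G$ have Lipschitz densities and $b_{n1},b_{n2}=O(n^{-\beta})$ with $\beta>1/4$. Then (P) follows from a Taylor expansion and \eqref{osc} below.

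\item[5)] Some condition like (P) is necessary: \eqref{old} can fail if one only assumes $b_{n1},b_{n2}\to0$. Let $X_i$ and $Y_i$ be independent, with $F(x)=G(x)=\frac12+\frac12\operatorname{sgn}(x)|x|^{1/2}$ on $[-1,1]$. Take $b_{n1}=b_{n2}=1/\log n$ and $h=a_n=c_0\log n/n$. By the central limit theorem, $\hat F_n(0)$ and $\hat G_n(0)$ are both below $\frac12-n^{-3/5}$ with probability tending to $1/4$. These functions are nondecreasing, with Lipschitz constant $O(\log n)$. So on this event $X_i\le n^{-2/3}$ implies $\hat U_i<\frac12-h$, and likewise for $Y_i$. Hence
$$\hat C_{n,h}(\tfrac12,\tfrac12)\ge\tfrac14+\tfrac12n^{-1/3}+o_P(n^{-1/3}).$$
Symmetrically, the estimator is at most $\frac14-\frac12n^{-1/3}+o_P(n^{-1/3})$ with probability tending to $1/4$. Whatever its mean, $\PP(\Delta_n>n^{-1/3}/4)\ge\frac14-o(1)$. By the Hewitt--Savage law, $\limsup R_n\Delta_n=\infty$ almost surely.
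\end{itemize}

\section{Proofs}
The letters $M$ and $c$ denote large and small positive constants, which may change from line to line. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the supremum norm, and $\bar\Phi=1-\Phi$ for the standard normal tail. Symbols $O$ and $o$ involving random quantities hold almost surely and uniformly in $w$ and $h$; the implied constants may be random.

We extend $C$ to $\mathbb R^2$ as a distribution function. It is nondecreasing and $1$-Lipschitz in each variable. Put $\xi_n=\sqrt n\,\Delta_n$ and
$$\alpha_n(u,v)=n^{-1/2}\sum_{i\le n}\big(\I\{U_i\le u,V_i\le v\}-C(u,v)\big).$$
For a function $f$ on $[0,1]^2$ and $p\in[0,1]^2$, let
$$\pi f(w)=\big(f(u,1),f(1,v)\big),\qquad f[w,p]=f(w)-p\cdot\pi f(w).$$
Thus $Z(w)=B[w,\nabla C(w)]$.

\medskip\noindent\textbf{Known results.} Besides the inequalities of Bernstein, L\'evy and Dudley (see \cite{lt}) and of Dvoretzky--Kiefer--Wolfowitz (DKW), we use the following.

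\begin{itemize}
\item[(F1)] (Cs\"org\H o and Horv\'ath \cite{csh}.) On a suitable probability space there are independent copies $B^{(i)}$ of $B$ such that $B_n=n^{-1/2}\sum_{i\le n}B^{(i)}$ satisfies $\|\alpha_n-B_n\|=O(n^{-1/8}(\log n)^{3/2})$. This holds for every $C$.

\item[(F2)] (Kuelbs and LePage \cite{kl}.) For a bounded family $(\ell_t)$ of linear functionals on the continuous functions on $[0,1]^2$,
$$\limsup_n\,(2L_n)^{-1/2}\sup_t|\ell_t(B_n)|=\sup_t(\Var\ell_t(B))^{1/2}\quad\text{a.s.}$$
In particular $\|B_n\|=O(\sqrt{L_n})$. Also, the oscillation of $B_n$, and hence of $\alpha_n$, over distances tending to $0$ is $o(\sqrt{L_n})$.

\item[(F3)] Let $(Y_t)$ be a separable centred Gaussian process with $\Var Y_t\le s^2$ and $\E\sup Y_t\le m$. Then $\PP(\sup Y_t>x)\le\bar\Phi((x-m)/s)$ for $x\ge m$. This is Borell's inequality \cite{bor}, together with the fact that the median of the supremum is at most its mean \cite{kwa}. Moreover $x\mapsto\Phi^{-1}(\PP(\sup|Y_t|\le x))$ is concave (Ehrhard \cite{ehr}).

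\item[(F4)] (Nelson \cite{nel}.) The Ornstein--Uhlenbeck semigroup $(P_t)$ of a centred Gaussian measure satisfies $\|P_{t/2}f\|_2\le\|f\|_{1+e^{-t}}$. Also $\|P_tf\|_2\le e^{-t}\|f\|_2$ when $f$ has mean zero.
\end{itemize}

Let $\omega_n(\delta)=\sup_{|w-w'|\le\delta}|\alpha_n(w)-\alpha_n(w')|$. For large $n$,
\begin{equation}\label{osc}
\PP\big(\omega_n(\delta)>M\sqrt{\delta\log n}\big)\le n^{-2},\qquad n^{-1/2}\le\delta\le1 .
\end{equation}
Indeed, by monotonicity it suffices, up to an error $O(n^{-1/2})$, to consider pairs of points in the grid of mesh $1/n$. Each increment has variance $O(\delta)$, so Bernstein's inequality and a union bound give \eqref{osc}.

\medskip\noindent\textbf{The smoothing measures.} Let $\mu_{u,h}$ be the signed measure $-dg_{u,h}$ on $(0,1)$, and define
$$S_hf(u,v)=\iint f(s,t)\,\mu_{u,h}(ds)\,\mu_{v,h}(dt).$$
Let $\zeta$ have density $k$. There is a constant $M_0\ge1$ such that:
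\begin{itemize}
\item[(K1)] $\mu_{u,h}$ is carried by $[u-M_0h,u+M_0h]$ and has total variation at most $M_0$;
\item[(K2)] for (T) and (MR), the total variation is at most $1$;
\item[(K3)] if $M_0h<u<1-M_0h$, then $\mu_{u,h}$ is the law of $\phi(\phi^{-1}(u)-h\zeta)$. For (LL) and (MR) it is enough that $h\le u\le1-h$.
\end{itemize}
For (T), $\mu_{u,h}$ is the restriction of that law to $(0,1)$. For (MR), its density is $k_h(u-s)-k_h(u+s)-k_h(u-2+s)$, where $k_h=k(\cdot/h)/h$. So its total variation is at most $\int_{-1}^2k_h(u-s)\,ds\le1$. For (LL), the range of integration in $m_j$ contains $[-1,0]$ or $[0,1]$, so $m_0m_2-m_1^2\ge c$. These observations give (K1)--(K3).

\medskip\noindent\textbf{A decomposition valid for every copula.} Let
$$C_n(u,v)=\frac1n\sum_{i\le n}\I\{F_n(X_i)\le u,\ G_n(Y_i)\le v\},\qquad D_n=\sqrt n\,(C_n-\E C_n),$$
and $z_n(w)=w-n^{-1/2}\pi\alpha_n(w)$.

\begin{proposition}\label{p1}
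Almost surely,
\begin{align}
\xi_n&=\sup_{a_n\le h\le b_n}\|S_hD_n\|+O(L_n^{-1/2}),\label{d1}\\
D_n(w)&=\alpha_n(w)+\sqrt n\,\{C(z_n(w))-C(w)\}+O(1),\label{d2}\\
D_n(w)&=B_n[w,p_n(w)]+\rho_{n1}(w)+\rho_{n2}(w)+O(n^{-1/9}).\label{d3}
\end{align}
Here $p_n(w)$ is a random point of $[0,1]^2$, and
\begin{equation}\label{rho}
\rho_{nj}(w)^2\le p_{nj}(w)\big(1-p_{nj}(w)\big)\,w_j(1-w_j).
\end{equation}
If $\dot C_j$ exists and differs from $\dot C_j(w)$ by at most $\varepsilon$ on the ball of radius $n^{-1/3}$ around $w$, then
\begin{equation}\label{loc}
|p_{nj}(w)-\dot C_j(w)|+|\rho_{nj}(w)|\le2\varepsilon+O(1/n).
\end{equation}
\end{proposition}

\begin{proof}
The estimator \eqref{est} is the integral of the empirical distribution function of the pairs $(\hat U_i,\hat V_i)$ against the product of the measures $\mu_{u,h}+g_{u,h}(1)\delta_1$ and $\mu_{v,h}+g_{v,h}(1)\delta_1$. That distribution function is within $4\eta_n+2/n$ of $C_n$. Also $D_n$ vanishes on the edges $u=1$ and $v=1$. Hence \eqref{d1} follows from (P) and (K1).

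We now use the classical decomposition of the empirical copula process (see \cite{stu,seg}). Let $Q_n(w)=(U_{(\lfloor nu\rfloor)},V_{(\lfloor nv\rfloor)})$ be the pair of order statistics, with $U_{(0)}=V_{(0)}=0$. Then
$$\sqrt n\,(C_n-C)(w)=\alpha_n(Q_n(w))+\sqrt n\,\{C(Q_n(w))-C(w)\},$$
$$\big|Q_n(w)-w+n^{-1/2}\pi\alpha_n(Q_n(w))\big|\le1/n .$$
It follows that
$$r_n=\sup_w\big|\sqrt n\,\{C_n(w)-C(z_n(w))\}-\alpha_n(w)\big|\le3\,\omega_n(\|Q_n-\mathrm{id}\|)+2n^{-1/2}.$$
By the DKW inequality and \eqref{osc} with $\delta=n^{-1/3}$, we have $r_n\le n^{-1/7}$ outside an event of probability $O(n^{-2})$. Also $r_n\le M\sqrt n$ always. Thus $r_n+\E r_n=O(n^{-1/7})$, and
\begin{equation}\label{d4}
D_n(w)=\alpha_n(w)+\sqrt n\,\{C(z_n(w))-\E C(z_n(w))\}+O(n^{-1/7}).
\end{equation}
Since $\sqrt n\,\E|C(z_n(w))-C(w)|\le1$, this gives \eqref{d2}.

Let $\alpha_n'$, $z_n'$ come from an independent sample, and let $\E'$ be the expectation over that sample. Changing one coordinate at a time, write
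$$C(z_n(w))-C(z_n'(w))=\Lambda\cdot\big(z_n(w)-z_n'(w)\big).$$
The coordinates $\Lambda_j\in[0,1]$ are difference quotients of $C$. When the $j$th increment vanishes, take $\Lambda_j=\dot C_j(w)$ if this exists and $\Lambda_j=0$ otherwise. Put
$$p_n(w)=\E'\Lambda,\qquad \rho_{nj}(w)=\E'\big[\Lambda_j\,(\pi\alpha_n'(w))_j\big].$$
The second term of \eqref{d4} equals $-p_n\cdot\pi\alpha_n+\rho_{n1}+\rho_{n2}$, so (F1) gives \eqref{d3}.

The variable $(\pi\alpha_n'(w))_j$ is centred with variance $w_j(1-w_j)$. Hence $\rho_{nj}^2\le w_j(1-w_j)\Var'\Lambda_j$. Since $0\le\Lambda_j\le1$, we have $\Var'\Lambda_j\le p_{nj}(1-p_{nj})$, which proves \eqref{rho}.

Finally, by the DKW inequality, $\|z_n-\mathrm{id}\|\le n^{-1/3}$ for all large $n$. The same bound holds for $z_n'$ outside an event of probability $4e^{-2n^{1/3}}$. Under the last assumption of the proposition, the mean value theorem therefore gives $\E'(\Lambda_j-\dot C_j(w))^2\le\varepsilon^2+O(n^{-2})$. This proves \eqref{loc}.
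\end{proof}

\noindent\textbf{From tail estimates to integral tests.} We use the blocks $n_r=\lfloor e^{r/\log r}\rfloor$ of Erd\H os \cite{erd}, for large $r$. They satisfy $L_{n_r}\sim\log r$ and $\log(n_{r+1}/n_r)\sim1/\log r$.

Call $N$ \emph{admissible} if $N(f)=\sup_t\{|\ell_t(f)|+\rho_t\}$, where $(\ell_t)$ is as in (F2) and the constants $\rho_t$ lie in $[0,1]$.

In the next proposition $\sigma$ is any positive number, and $I_n=[\frac12\sigma\sqrt{L_n},\,4\sigma\sqrt{L_n}]$. The positive functions $q_n$ are assumed to satisfy:
\begin{itemize}
\item[(Q1)] $\log q_n(x)\sim-x^2/(2\sigma^2)$ as $n,x\to\infty$;
\item[(Q2)] for each $A>0$, $q_m(y)=O(q_n(x))$ uniformly over $n/2\le m\le2n$, $x\in I_n$ and $y\ge x-A/x$.
\end{itemize}

\begin{proposition}\label{p2}
Let $0\le\sigma'<\sigma$, let $N_r$ be admissible, and put $\Sigma(\psi)=\sum_n n^{-1}\psi_n^2q_n(\psi_n)$.
\begin{itemize}
\item[(a)] Suppose that $\PP(N_r(B)>x)=O(q_{n_r}(x))$ uniformly on $I_{n_r}$, and that
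$$\xi_n\le\max\{N_r(B_n),\sigma'\sqrt{2L_n}\}+O(L_n^{-1/2}),\qquad n_r\le n\le n_{r+1}.$$
If $\Sigma(\psi)<\infty$, then $(\psi_n)$ is upper.
\item[(b)] Suppose that $\PP(N_r(B)>x)\asymp q_{n_r}(x)$ uniformly on $I_{n_r}$, and that
$$N_r(B_n)\le\max\{\xi_n,\sigma'\sqrt{2L_n}\}+O(L_n^{-1/2}),\qquad n=n_r .$$
If $\Sigma(\psi)=\infty$, then $(\psi_n)$ is lower.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\sigma''$ with $\max(\sigma',\sigma/\sqrt2)<\sigma''<\sigma$, and put
$$\tilde\psi_n=\min\big\{\max(\psi_n,\sigma''\sqrt{2L_n}),\,2\sigma\sqrt{L_n}\big\},\qquad x_r=\tilde\psi_{n_r}.$$
Suppose that $\psi_n<\sigma''\sqrt{2L_n}$ for infinitely many $n$. For such $n$, by (Q1) and monotonicity, the terms with index in $[\sqrt n,n]$ contribute at least $(\log n)^c$ to both $\Sigma(\psi)$ and $\Sigma(\tilde\psi)$. So both series diverge. Otherwise $\tilde\psi_n\le\psi_n$ eventually, and the two series differ only in terms of size $O(n^{-1}(\log n)^{-3/2})$. Thus they converge together.

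Moreover $\sum_{n_r<n\le n_{r+1}}\tilde\psi_n^2/n\asymp1$. By (Q2), $\Sigma(\psi)$ therefore converges if and only if $\sum_rq_{n_r}(x_r)$ does.

(a) Fix $A$, and put $x=x_r-A/x_r$ and $\vartheta=(n_r/n_{r+1})^{1/2}=1-O(x_r^{-2})$. Apply L\'evy's inequality to the sums $\sqrt nB_n$ and the seminorm $\sup_t|\ell_t(\cdot)|/(x-\rho_t)$. With (Q2), it gives
$$\PP\Big(\max_{n_r\le n\le n_{r+1}}N_r(B_n)>x\Big)\le2\,\PP(N_r(B)>\vartheta x)=O(q_{n_r}(x_r)).$$
By the Borel--Cantelli lemma, almost surely and for every integer $A$, we have $N_r(B_n)\le\tilde\psi_n-A/x_r$ on all late blocks. Taking $A$ large absorbs the term $O(L_n^{-1/2})$. So $\xi_n\le\tilde\psi_n\le\psi_n$ eventually.

(b) Discard the indices $r$ with $x_r<\psi_{n_r}$. For these, $q_{n_r}(x_r)=O(r^{-3/2})$, so the remaining series still diverges. Fix $A$, and let
$$E_r=\{N_r(B_{n_r})>x_r+A/x_r\},\qquad e_r=\PP(E_r).$$
Then $\sum e_r=\infty$ by (Q2), and $e_r\le r^{-1/3}$ for large $r$ by (Q1).

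For $j<r$ put $t=\frac14\log(n_r/n_j)\ge c(r-j)/\log r$. The pair $(B_{n_j},B_{n_r})$ has the law of the stationary Ornstein--Uhlenbeck process at two times $2t$ apart. Writing $P_{2t}=P_{t/2}P_tP_{t/2}$ and using (F4), we get
$$\Cov(\I_{E_j},\I_{E_r})\le e^{-t}(e_je_r)^{1/(1+e^{-t})}\le\sqrt{e_je_r}\ e^{-t}\,r^{-\tanh(t/2)/6}.$$
If $t\le1$, the factor multiplying $\sqrt{e_je_r}$ is at most $e^{-c(r-j)}$. If $t\ge1$, it is at most $Mt^{-2}r^{-c}\le M(r-j)^{-2}$. Hence
$$\Var\sum_{r\le m}\I_{E_r}\le M\sum_{r\le m}e_r ,$$
and Chebyshev's inequality shows that infinitely many $E_r$ occur almost surely. This holds for every integer $A$. Therefore $\xi_{n_r}>x_r\ge\psi_{n_r}$ infinitely often.
\end{proof}

The tail estimates rest on the following lemma. Part (i) slices the index set according to the variance, as in Talagrand \cite{tal}. Part (ii) is the second moment method.

\begin{lemma}\label{l1}
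Let $A\ge1$ and $s\in[1/A,A]$, and let $(Y_t)$ be a separable centred Gaussian process. The following hold for $x\ge x_0(A)$, with constants depending only on $A$.
\begin{itemize}
\item[(i)] For integers $1\le i\le x$, let $T_i$ be a set on which $\Var Y_t\le s^2+(A-i^2/A)x^{-2}$. Suppose that $T_i$ is a union of at most $\nu i^4$ pieces, on each of which $\E\sup Y_t\le Ai/x$. Then
$$\PP\big(|Y_t|>x-Ai/x\text{ for some $i$ and some }t\in T_i\big)\le M\nu\,\bar\Phi(x/s).$$
\item[(ii)] Let $T\subset\mathbb Z^2$ be finite. Suppose that $|\Var Y_t-s^2|\le Ax^{-2}$ and $\E(Y_t-Y_{t'})^2\ge(|t-t'|/A-A)x^{-2}$ on $T$. Then
$$\PP\big(\max_TY_t>x\big)\asymp\PP\big(\max_T|Y_t|>x\big)\asymp\#T\cdot\bar\Phi(x/s).$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $s_i^2$ be the variance bound on $T_i$. By (F3) and symmetry, each piece contributes at most $2\bar\Phi(y_i)$, where $y_i=(x-2Ai/x)/s_i\ge cx$. The inequality $s_i^{-2}\ge s^{-2}+(s^2-s_i^2)s^{-4}$ gives $y_i^2\ge x^2/s^2-Mi+ci^2$. So $\bar\Phi(y_i)\le M\bar\Phi(x/s)e^{Mi-ci^2}$, and it remains to sum over $i$.

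(ii) We have $\PP(Y_t>x)\asymp\bar\Phi(x/s)$, which gives the upper bound. Next,
$$\Var\tfrac12(Y_t+Y_{t'})\le s^2+\big(2A-|t-t'|/(4A)\big)x^{-2},$$
so $\PP(Y_t>x,Y_{t'}>x)\le M\bar\Phi(x/s)e^{-c|t-t'|}$. The number $S$ of exceedances thus satisfies $\E S^2\le M\,\E S$. Hence $\PP(S>0)\ge(\E S)^2/\E S^2\ge c\,\E S$.
\end{proof}

\noindent\textbf{The variance deficit.} For $e\in\{0,1\}^2$, the variable $B[w,e]$ is, up to sign, the Brownian bridge evaluated at one of the four quadrants with vertex $w$. Let $m_e(w)$ be the $C$-measure of that quadrant. Then
$$\Var B[w,e]=\tfrac14-\big(m_e(w)-\tfrac12\big)^2 .$$
Now let $e$ be random, with independent Bernoulli$(p_j)$ coordinates, and average this variance over $e$. We obtain
\begin{equation}\label{key}
\delta^2(w,p):=\tfrac14-\Var B[w,p]=\sum_{j=1}^2p_j(1-p_j)w_j(1-w_j)+\E_e\big(m_e(w)-\tfrac12\big)^2 .
\end{equation}
By \eqref{rho}, the shift in \eqref{d3} is therefore at most $\sqrt2\,\delta(w,p_n(w))$. Hence
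\begin{equation}\label{dom}
\|D_n\|\le N^*(B_n)+O(n^{-1/9}),\qquad N^*(f)=\sup_{w,p\in[0,1]^2}\big\{|f[w,p]|+\sqrt2\,\delta(w,p)\big\}.
\end{equation}
The functional $N^*$ is admissible. The next three propositions are proved in the Appendix.

\begin{proposition}\label{p3}
For every copula, $\PP(N^*(B)>x)\le Mx^2e^{-2x^2}$ for large $x$.
\end{proposition}

\begin{proposition}\label{p4}
Consider (LL), with $k$ positive and nonincreasing on $[0,1)$. There is $\sigma'<1/2$ such that, for every copula, almost surely for large $n$,
$$\sup_{0<h\le b_n}\ \sup_{w\notin[h,1-h]^2}|S_hD_n(w)|\le\sigma'\sqrt{2L_n}.$$
\end{proposition}

\begin{proposition}\label{p5}
Assume (S) and (N), and put
$$q(x,a)=\frac{x}{1+ax^2}\exp\Big(-\frac{(1+\gamma a)x^2}{2\sigma^2}\Big).$$
Let $\varepsilon>0$ be small enough and let $A>0$. Uniformly over large $x$ and $0<a\le A/x$,
$$\PP\Big(\sup_{|w-w^0|\le\varepsilon}|S_aZ(w)|>x\Big)\asymp\PP\Big(\sup_{a\le h\le\varepsilon}\ \sup_{|w-w^0|\le\varepsilon}|S_hZ(w)|>x\Big)\asymp q(x,a).$$
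\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
We apply Proposition \ref{p2} with $1/2$ in the role of $\sigma$ and with $q_n(x)=x^2e^{-2x^2}$.

(i) By (K2) and (K3), $|S_hD_n(w)|\le\|D_n\|$ in all cases except those covered by Proposition \ref{p4}. So \eqref{d1}, \eqref{dom} and Proposition \ref{p3} give the hypotheses of Proposition \ref{p2}(a), with $N_r=N^*$.

(ii) We use a Cantor set of positive measure. A similar copula appears in \cite[Section 4.1]{bsv}, for a different purpose. Start from $[0,\frac78]$. At stage $l\ge1$, remove an open middle interval of length $4^{-l-1}$ from each of the $2^{l-1}$ remaining intervals. The removed set $E$ has measure $1/8$, and the remaining set $\Gamma$ has measure $3/4$. Let $E'=(\frac78,1]$, and let $C^*$ have density
$$\tfrac43\,\I_{\Gamma\times\Gamma}+8\,\I_{E\times E'}+8\,\I_{E'\times E}.$$
Both margins are uniform. On $[0,\frac78]^2$,
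$$C^*(u,v)=\tfrac43\,\operatorname{Leb}(\Gamma\cap[0,u])\,\operatorname{Leb}(\Gamma\cap[0,v]).$$

Let $n=n_r$, and choose $l$ with $2^l\le L_n<2^{l+1}$. Let $t_i$, $0<i<2^l$, be the midpoints, in increasing order, of the intervals removed in the first $l$ stages. Then $C^*$ equals the constant $\frac34ij4^{-l}$ on the ball of radius $4^{-l-1}/2$ around $(t_i,t_j)$. Define
$$T=\big\{(i,j):0<i,j<2^l,\ |\tfrac34ij4^{-l}-\tfrac12|\le2^{-l/2}\big\},\qquad N_r(f)=\max_{(i,j)\in T}|f(t_i,t_j)|.$$

For $x\in I_n$ we have $x^2\asymp2^l$. So $\#T\asymp x^3$, and $\Var B(t_i,t_j)=\frac14+O(x^{-2})$ on $T$. For large $l$, both coordinates of a point of $T$ exceed $2^{l-1}$. Hence, for two points $(i,j),(i',j')$ of $T$, the symmetric difference of the corresponding lower quadrants has measure at least $c\,2^{-l}|(i,j)-(i',j')|$. The measures of these quadrants differ by $O(1/x)$. Thus Lemma \ref{l1}(ii) applies and gives
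$$\PP(N_r(B)>x)\asymp x^3\bar\Phi(2x)\asymp x^2e^{-2x^2}.$$

The radius $4^{-l-1}/2$ is of order $L_n^{-2}$, which is much larger than $M_0a_n+n^{-1/3}$. By \eqref{d3} and \eqref{loc} with $\varepsilon=0$, we have $D_n=B_n+O(n^{-1/9})$ within distance $M_0a_n$ of the points $(t_i,t_j)$. By (K3), \eqref{osc} and (F1),
$$S_{a_n}D_n(t_i,t_j)=B_n(t_i,t_j)+O((\log n)^{-1/2}).$$
So \eqref{d1} gives $N_r(B_n)\le\xi_n+O(L_n^{-1/2})$, and Proposition \ref{p2}(b) applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Under (S), $\sigma(\cdot)$ is continuous on $[0,1]^2$ and vanishes on the boundary. We first check that $\sigma>0$. If $w$ is an interior point off the two diagonals, at least three of its quadrants have positive measure. So $\sigma(w)=0$ forces three of the numbers $1-\dot C_1-\dot C_2$, $-\dot C_1$, $-\dot C_2$, $0$ to coincide, and then $\nabla C(w)\in\{0,1\}^2$. If $\sigma$ were $0$, continuity would make $C$ affine, which is impossible.

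Put $Z_n(w)=B_n[w,\nabla C(w)]$. By \eqref{d3}, \eqref{loc} and (S),
$$D_n=Z_n+O(\sqrt{L_n}/\log n)\quad\text{on compact subsets of }(0,1)^2 .$$
On the whole square we have $D_n=Z_n+o(\sqrt{L_n})$. Indeed, the $\rho_{nj}$ are bounded. For fixed $\varepsilon$, \eqref{loc} shows that $p_{nj}-\dot C_j\to0$ uniformly on $\{\varepsilon\le w_j\le1-\varepsilon\}$. Off this set, (F2) bounds $|(\pi B_n)_j|$ eventually by $2\sqrt{\varepsilon L_n}$.

Choose $\varepsilon_0$ such that $M_0^2\sigma(w)\le\sigma/2$ outside $[2\varepsilon_0,1-2\varepsilon_0]^2$, and let $J=[\varepsilon_0,1-\varepsilon_0]^2$. By (K1) and (F2), eventually $|Z_n(w)|$ and $|S_hD_n(w)|$ are below $\sigma\sqrt{L_n}$ for all $w\notin J$ and $h\le b_n$. With \eqref{d1}, this gives
\begin{equation}\label{red}
\max\{\xi_n,\sigma\sqrt{L_n}\}=\max\Big\{\sup_{a_n\le h\le b_n}\sup_{w\in J}|S_hZ_n(w)|,\ \sigma\sqrt{L_n}\Big\}+O(L_n^{-1/2}).
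\end{equation}
No condition on $a_n$ has been used so far.

By (K3), $|S_hZ_n|\le\|Z_n\|$ on $J$. Since $a_n=O((\log n)^{-2})$, the modulus of continuity of $\nabla C$ near $J$ at distance $M_0a_n$ is $O(1/L_n)$. With \eqref{osc}, (F1) and (F2), this gives $S_{a_n}Z_n=Z_n+O(L_n^{-1/2})$ on $J$. Therefore
$$\max\{\xi_n,\sigma\sqrt{L_n}\}=\max\{\|Z_n\|,\sigma\sqrt{L_n}\}+O(L_n^{-1/2}).$$

It remains to check (Q1) and (Q2) for $q_n(x)=q(x)=\PP(\|Z\|>x)$. Condition (Q1) follows from (F3) and the bound $q(x)\ge\bar\Phi(x/\sigma)$. By (F3), $\chi(x)=\Phi^{-1}(1-q(x))$ is concave, and it is nondecreasing. So for large $x$ it is Lipschitz and $\chi(x)=O(x)$. Hence
$$q(x-A/x)\le\bar\Phi(\chi(x)-M/x)\le Mq(x),$$
which gives (Q2). Both parts of Proposition \ref{p2} now apply, with $N_r(B)=\|Z\|$ and $\sigma'=\sigma/\sqrt2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
The functions $q_n(x)=q(x,a_n)$ satisfy (Q1). They satisfy (Q2) because $|a_m-a_n|x^2=O(1)$ in the range considered there. Take $\varepsilon$ as in Proposition \ref{p5}, so small that the ball of radius $\varepsilon$ around $w^0$ lies in $J$.

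The maximizer $w^0$ is unique. So by (F2) and (K3) there is $\sigma'\in(\sigma/\sqrt2,\sigma)$ such that, eventually, the points of $J$ outside this ball contribute at most $\sigma'\sqrt{2L_n}$ to \eqref{red}.

For Proposition \ref{p2}(a), let $N_r(B)$ be the second supremum in Proposition \ref{p5}, with $a=\min_{n_r\le n\le n_{r+1}}a_n$. For Proposition \ref{p2}(b), let it be the first supremum, with $a=a_{n_r}$. In both cases the hypotheses follow from \eqref{red}, Proposition \ref{p5} and (Q2).
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\textbf{Proof of Proposition \ref{p3}}]
We apply Lemma \ref{l1}(i) to $Y_{(w,p)}=B[w,p]$, with $s=1/2$ and
$$T_i=\{(w,p):(i-1)/x\le\delta(w,p)\le i/x\}.$$
These sets cover all pairs $(w,p)$. On $T_i$ the variance is at most $\frac14+(1-i^2/2)x^{-2}$, and the shift in $N^*$ is at most $\sqrt2\,i/x$. It suffices to split $T_i$ into at most $Mix^3$ pieces, each with expected supremum at most $Mi/x$. The lemma then gives the bound $Mx^3\bar\Phi(2x)$.

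\medskip\noindent\textbf{Reduction to quadrants.} Put $\epsilon=i/x$. First split $T_i$ according to the vertex $e\in\{0,1\}^2$ nearest to $p$. This vertex has probability at least $1/4$ in \eqref{key}, and $|p_j-e_j|\le2p_j(1-p_j)$. Hence, on $T_i$,
\begin{equation}\label{near}
|m_e(w)-\tfrac12|\le2\epsilon,\qquad |p_j-e_j|\le\min\Big\{1,\frac{2\epsilon^2}{w_j(1-w_j)}\Big\}.
\end{equation}
For a standard Brownian bridge $\beta$, we have $\E\sup_{t\le y}|\beta(t)|\le M\sqrt y$. Decomposing $(0,\frac12]$ at the points $2^l\epsilon^2$, and using symmetry, we get
$$\E\sup_{0<t<1}|\beta(t)|\min\Big\{1,\frac{2\epsilon^2}{t(1-t)}\Big\}\le M\sum_{l\ge0}2^{-l}\,2^{l/2}\epsilon\le M\epsilon .$$
Both coordinates of $\pi B$ are standard Brownian bridges. So $\E\sup_{T_i}|B[w,p]-B[w,e]|\le M\epsilon$, and it remains to treat $B[w,e]$. After replacing $U$ by $1-U$ or $V$ by $1-V$ if necessary, we may assume that $e=(0,0)$. Then $B[w,e]=B(w)$ and $m_e=C$.

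\medskip\noindent\textbf{Cells.} Let $m=\lceil x^2\rceil$. Cover the square by the rectangles
$$\Big\{(u,v):\frac{j-1}m\le u\le\frac jm,\quad\frac{j'-1}m\le C\Big(\frac jm,v\Big)\le\frac{j'}m\Big\},\qquad1\le j'\le j\le m .$$
Such a rectangle $[w^-,w^+]$ satisfies $C(w^+)-C(w^-)\le2/m$. At most $Mm^2\epsilon\le Mix^3$ of them meet the set $\{|C-\frac12|\le2\epsilon\}$ given by \eqref{near}.

Within one rectangle, any two lower quadrants differ only inside $R=[0,w^+]\setminus[0,w^-]$, which has measure at most $2/m$. For $0<\eta\le1$, cut each axis into $\lceil\eta^{-2}\rceil$ intervals of equal measure under the corresponding margin of the restriction of $C$ to $R$. This covers the rectangle by at most $M\eta^{-4}$ sets of diameter at most $M\eta/x$ in the $L^2$ metric of $B$. Dudley's bound gives $\E\sup B\le M/x$ on the rectangle, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p4}}]
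By symmetry between the coordinates, we may assume that $u<h$ or $u>1-h$.

\medskip\noindent\textbf{The boundary kernel.} Let $u<h$, and write $g=g_{u,h}$ and $\lambda=u/h\in(0,1)$. Put $\ell(t)=(m_2-m_1t)/(m_0m_2-m_1^2)$. The integrals $m_j$ are over $[-1,\lambda]$, and $\int_{-1}^\lambda k\ell=1$.

The normalized restriction of $k$ to $[-1,\lambda]$ is unimodal about $0$. By Khinchin's theorem it is the law of a product of two independent factors, one of which is uniform on $[0,1]$. Hence $m_1^2\le\frac34m_0m_2$. By the Cauchy--Schwarz inequality,
$$\Big(\int_{-1}^\lambda k|\ell|\Big)^2\le m_0\int_{-1}^\lambda k\ell^2=\frac{m_0m_2}{m_0m_2-m_1^2}\le4 .$$
So the negative part of $\mu_{u,h}$ has mass at most $1/2$, and $g\ge-1/2$.

Since $m_1\le0$, the function $\ell$ is nondecreasing. Its $k$-weighted mean over $[-1,\lambda]$ is $1/m_0\ge1$. Therefore
$$1-g(s)=\int_{\lambda-s/h}^\lambda k\ell\ \ge\ \int_{\lambda-s/h}^\lambda k .$$
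Put $\eta=1/(2\|k\|)$. As $k>0$ on $(-1,1)$, there is $c_1\in(0,\frac12]$, depending only on $k$, such that
\begin{equation}\label{gb}
|g(s)|\le1-c_1\I\{s>\eta h\},\qquad0\le s\le1 .
\end{equation}

\noindent\textbf{The deviation.} Put $y=n^{-1/2}\alpha_n(1,v)$. On the support of $\mu_{u,h}\otimes\mu_{v,h}$, \eqref{d2} and (F2) give
$$D_n(s,t)=\sqrt n\,\big\{y\,\I\{u>1-h\}+C(s,t-y)-C(s,t)\big\}+o(\sqrt{L_n}).$$
If $v$ is within $h+|y|$ of $\{0,1\}$, then $\sqrt n\,y=o(\sqrt{L_n})$, and so $S_hD_n(w)=o(\sqrt{L_n})$.

Otherwise put
$$\chi(t)=K\Big(\frac{v-y-t}h\Big)-K\Big(\frac{v-t}h\Big).$$
Then $\int_0^1\chi=-y$, $\int_0^1|\chi|=|y|$ and $\|\chi\|\le\|k\|\,|y|/h$. Both smoothing measures have total mass $1$, so Fubini's theorem gives
$$S_hD_n(w)=\sqrt n\int\big(g_{u,h}(s)-\I\{u>1-h\}\big)\chi(t)\,dC(s,t)+o(\sqrt{L_n}).$$
If $u<h$, then \eqref{gb} and the uniformity of the margins bound the integral in absolute value by
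$$(1-c_1)|y|+c_1\eta h\|\chi\|\le(1-c_1/2)|y| .$$
If $u>1-h$, the same bound holds because $1-g_{u,h}(s)=g_{1-u,h}(1-s)$. Finally, $\sup_v\sqrt n\,|y|\le(\frac12+o(1))\sqrt{2L_n}$ by (F1) and (F2). So we may take $\sigma'=\frac12(1-c_1/4)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p5}}]
All points below lie in a small neighbourhood of $w^0$, and $(U,V)$ has law $C$.

\medskip\noindent\textbf{Increments of $Z$.} Let $d^2(w,w')=\E(Z(w)-Z(w'))^2$ and $\Delta=|w-w'|$. We claim that
\begin{equation}\label{inc}
d^2(w,w')=\sum_j\theta_j|w_j-w_j'|+O\big(\Delta\,(|w-w^0|+|w'-w^0|)\big).
\end{equation}
Put $p=\nabla C(w)$ and
$$f=(\I\{U\le u'\}-p_2)(\I\{V\le v'\}-p_1)-(\I\{U\le u\}-p_2)(\I\{V\le v\}-p_1).$$
Since $\nabla C$ is Lipschitz, $d^2(w,w')$ is the variance of $f$ plus a function bounded by $M\Delta$. Since $\E|f|\le M\Delta$, it equals $\E f^2+O(\Delta^2)$.

Now $f$ vanishes outside the strip where $U$ lies between $u$ and $u'$ and the strip where $V$ lies between $v$ and $v'$. Their intersection has measure $O(\Delta^2)$. On the rest of the first strip, $|f|=|\I\{V\le v\}-p_1|$. In that strip $\PP(V\le v\mid U=s)=\dot C_1(s,v)=p_1+O(\Delta)$, so it contributes $p_1(1-p_1)|u-u'|+O(\Delta^2)$. The second strip is treated in the same way, and \eqref{inc} follows.

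\medskip\noindent\textbf{Variance after smoothing.} The next estimate is a local uniform form of the variance reduction found by Chen and Huang \cite{ch}. Let $W,W'$ be independent with law $\mu_{u,h}\otimes\mu_{v,h}$. Then
$$\Var S_hZ(w)=\E\sigma^2(W)-\tfrac12\E d^2(W,W').$$
For independent copies $\zeta,\zeta'$ we have $\frac12\E|\zeta-\zeta'|=\kappa$. So (K3) and \eqref{inc} give
$$\tfrac12\E d^2(W,W')=\sigma^2\gamma h+O(h^2+h|w-w^0|).$$
By (N),
\begin{equation}\label{var}
c|w-w^0|^2-Mh^2\le\sigma^2(1-\gamma h)-\Var S_hZ(w)\le M(|w-w^0|^2+h^2).
\end{equation}
Put $s^2=\sigma^2(1-\gamma a)$, $b=x^{-2}+a$ and $\ell=\sqrt b/x$. Since $a\le A/x$, we have $q(x,a)\asymp b^{-1}\bar\Phi(x/s)$. Also $x^{-2}\le\ell\le b$, so
\begin{equation}\label{mesh}
\frac1{2x^2}\le\frac{\ell^2}{\ell+a}\le\frac1{x^2}.
\end{equation}

\noindent\textbf{Upper bound.} Let $T_i$ be the set of $(w,h)$ with $|w-w^0|\le\varepsilon$, $a\le h\le\varepsilon$ and
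$$(i-1)^2\le x^2\big(|w-w^0|^2+h-a\big)\le i^2 .$$
For small $\varepsilon$, \eqref{var} gives $\Var S_hZ(w)\le s^2+(M-ci^2)x^{-2}$ on $T_i$. Cut $T_i$ by a grid of cubes of side $\ell$ in $\mathbb R^3$. This gives at most $Mi^4/b$ pieces.

Let $p^0=\nabla C(w^0)$, and let $Y(w,h)$ be the result of applying $S_h$ to $B[\,\cdot\,,p^0]$. On $T_i$ we have $|w-w^0|+h\le Mi/x$, and hence
$$|S_hZ(w)-Y(w,h)|\le M(i/x)\|B\| .$$
The process $Y$ has the covariance of the variables $(g_{u,h}(U)-p_2^0)(g_{v,h}(V)-p_1^0)$.

Suppose that $(u,h)$ and $(u',h')$ are at distance $\Delta$, with $h,h'\ge a$. The coupling in (K3) gives $\|g_{u,h}-g_{u',h'}\|_1\le M\Delta$. Since $k$ is bounded with compact support, $\|g_{u,h}-g_{u',h'}\|\le M\min(1,\Delta/a)$. So the increments of $Y$ at distance $\Delta$ have variance at most $M\Delta^2/(\Delta+a)$. Within a cube this is at most $M\Delta/(\ell x^2)$, by \eqref{mesh}.

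Dudley's bound now gives $\E\sup Y\le M/x$ on each piece. Hence $\E\sup S_hZ(w)\le Mi/x$ on each piece. By Lemma \ref{l1}(i), the second probability in the proposition is at most $Mb^{-1}\bar\Phi(x/s)$.

\medskip\noindent\textbf{Lower bound.} Let $T=\{t\in\mathbb Z^2:\ell|t|\le1/x\}$, so that $\#T\asymp1/b$. Put $Y_t=S_aZ(w^0+\ell t)$. By \eqref{var}, $\Var Y_t=s^2+O(x^{-2})$.

Let $w=w^0+\ell t$ and $w'=w^0+\ell t'$, and let $\nu$ be the difference of the two smoothing measures at these points. It has total mass zero and is carried by a ball of radius $M/x$ around $w^0$. For two distribution functions $F_1,F_2$ with compact support, recall that
$$-\tfrac12\iint|y-y'|\,d(F_1-F_2)(y)\,d(F_1-F_2)(y')=\int(F_1-F_2)^2 .$$
With \eqref{inc}, this gives
$$\E(Y_t-Y_{t'})^2=-\tfrac12\iint d^2\,d\nu\,d\nu=\sum_j\theta_j\|g_{w_j,a}-g_{w_j',a}\|_2^2+O(x^{-2}).$$
By (K3) and (N), $\|g_{u,a}-g_{u',a}\|_1\ge c|u-u'|$. This difference vanishes outside an interval of length $M(|u-u'|+a)$. So its squared $L^2$ norm is at least $c|u-u'|^2/(|u-u'|+a)$. By \eqref{mesh},
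$$\E(Y_t-Y_{t'})^2\ge(c|t-t'|-M)x^{-2}.$$
By Lemma \ref{l1}(ii), the first probability in the proposition is at least $cb^{-1}\bar\Phi(x/s)$. It is also at most the second probability, which completes the proof.
\end{proof}

\end{document}
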